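# Lower bounds for the state error in optimal control problems with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the distributed control of the Poisson equation under pointwise state constraints, linear finite elements approximate the optimal control with first order, up to a logarithm. The state is usually observed to converge faster. We prove that no order above one holds in general, even for constant bounds, $C^\infty$ targets and negative norms. On a convex polygon, every quasi-uniform sequence of meshes admits a smooth target whose state error is at least $\omega(h)h/|\log h|$ along a subsequence, where $\omega$ is any prescribed function tending to zero. The same is true for higher order elements with constraints at the vertices. On the standard dyadic meshes of the square and the cube, we give a smooth target whose state error has exact order $h$.

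**Mathematics Subject Classification.** 49M25, 65K15, 65N15, 65N30.

**Keywords and phrases.** Optimal control, state constraints, finite elements, lower bounds, fourth order variational inequalities.

## 1. Introduction

We consider the control problem

$$
(\mathrm P)\qquad \min\Big\{\tfrac12\|y_u-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2:\ u\in L^2(\Omega),\ a\le y_u\le b\ \text{in }\Omega\Big\},
$$

where $y_u\in H^1_0(\Omega)$ solves $-\Delta y=u$ in a convex domain $\Omega\subset\mathbb R^n$, $n=2$ or $3$. We write $\bar u$, $\bar y$, $\bar\mu$ for the optimal control, the optimal state and the Lagrange multiplier. An index $h$ marks their approximations.

Casas, Mateos and Vexler [6] showed that, for regular bounds, $\bar u\in H^1_0(\Omega)\cap L^\infty(\Omega)$ and $\bar\mu\in H^{-1}(\Omega)$. For linear elements on quasi-uniform meshes they deduced

$$
\|\bar u-\bar u_h\|_{L^2(\Omega)}\le Ch|\log h|. \tag{1.1}
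$$

The same bound follows for $\|\bar y-\bar y_h\|_{L^2(\Omega)}$. This looks wasteful. The state has two more derivatives than the control, and it converges with second order when the constraints are absent. Moreover, [6] excludes Dirac multipliers, which would be the obvious source of a first order error. Higher order convergence in weaker norms is seen in computations, and its justification is the first open problem in Brenner's survey [1, Sect. 4].

We show that such an estimate is false without further hypotheses on the solution.

1. For $n=2$ and constant bounds, **every** quasi-uniform sequence of meshes admits a $C^\infty$ target for which the state error is not $O(h^{1+\varepsilon})$ for any $\varepsilon>0$. Along a subsequence it is at least $\omega(h)h/|\log h|$, with $\omega(h)\to0$ as slowly as we wish. The proof covers an abstract class of schemes that impose the constraints at $O(h^{-2})$ prescribed points (Theorem 3.1).
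2. For $n=2,3$ and constant bounds, there is a $C^\infty$ target whose state error has exact order $h$ on the standard meshes of $(0,1)^n$ with $h=1/N$, $3\nmid N$ (Theorem 4.1).
3. For $n=2,3$ and any fine quasi-uniform mesh, two upper bounds in a fixed bounded subset of $C^2(\bar\Omega)$ give the same discrete problem, while their optimal states differ by at least $ch$ (Theorem 5.1).

All three lower bounds persist when the error is only tested against smooth functions. So the power of $h$ in (1.1) cannot be raised by passing to the state or to a negative norm.

Earlier estimates for the control are due to Deckelnick and Hinze [8] and Meyer [13]. Gong and Yan [9] obtained $O(h)$ on superconvergent planar meshes. Brenner and Sung [3] gave a common analysis of many methods. For one-sided constraints, the logarithm in (1.1) is reduced to its square root in [2]. Better orders for the state are known for finitely many constraints and in a weakly active case, see Leykekhman, Meidner and Vexler [10] and Neitzel and Wollner [14].

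The closest negative result that we know is that of Christof and Meyer [7]. Their one-dimensional examples show that the Aubin–Nitsche argument fails for the second order obstacle problem under $H^2$ regularity. Our data are smooth, and the loss comes from a displacement of the multiplier to the nodes. This effect is familiar in semi-infinite programming [16] and for finite dimensional controls [12], where the multipliers are Dirac measures. Section 3 starts from the Dirac example of [6, Rem. 3.4], which needs a bound with unbounded Laplacian. We replace the point by a very small contact disc, a classical configuration for the plate obstacle problem (cf. [5]). The main difficulty is to prove that the displacement occurs on a mesh about which nothing is known.

Section 2 describes the schemes. Arbitrary planar meshes are treated in Section 3, uniform meshes in Section 4, and variable bounds in Section 5.

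## 2. Assumptions and preliminary results

**Assumption 2.1.** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polygon or polyhedron, $\nu>0$, and $a<0<b$ are constants.

All proofs remain valid if the lower constraint is omitted, as in [1]. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\langle\mu,v\rangle=\int v\,\mathrm d\mu$. The norms

$$
\|v\|_{-k}=\sup\{(v,\psi):\ \psi\in C_0^\infty(\Omega),\ \|\psi\|_{C^k}\le1\}
$$

decrease with $k$ and are bounded by the $L^1(\Omega)$ norm. Put

$$
V=H^2(\Omega)\cap H_0^1(\Omega),\qquad \mathcal A(y,v)=\nu(\Delta y,\Delta v)+(y,v),\qquad \mathcal L=\nu\Delta^2+1 .
$$

The form $\mathcal A$ is coercive on $V$. By [6, Thm. 2.3, Prop. 2.5] and convexity, $\bar y\in V$ is the optimal state for $y_d\in L^2(\Omega)$ if and only if some finite measure $\bar\mu$ satisfies

$$
\mathcal A(\bar y,v)+\langle\bar\mu,v\rangle=(y_d,v)\quad\forall v\in V, \tag{2.1a}
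$$
$$
a\le\bar y\le b,\qquad \operatorname{supp}\bar\mu^+\subset\{\bar y=b\},\qquad \operatorname{supp}\bar\mu^-\subset\{\bar y=a\}. \tag{2.1b}
$$

We then call $(y_d,\bar y,\bar\mu)$ an *optimal triple*. Suppose that $z\in H^2(\Omega)$ and a measure $\lambda$ have compact support and $\mathcal Lz+\lambda\in L^2(\Omega)$. Adding $(\mathcal Lz+\lambda,z,\lambda)$ to the triple preserves (2.1a). All our examples are built in this way.

Let $h$ run through a sequence in $(0,1/2)$ that tends to zero. A *nodal scheme* consists, for each $h$, of a finite set $X_h\subset\Omega$ and a Hilbert space $V_h\subset L^2(\Omega)$ whose elements have values on $X_h$. The scalar product and norm of $V_h$ are denoted by $\mathcal A_h$ and $\|\cdot\|_h$. The discrete state $\bar y_h$ solves

$$
(\mathrm P_h)\qquad \min\Big\{\tfrac12\|v\|_h^2-(y_d,v):\ v\in V_h,\ a\le v\le b\ \text{on }X_h\Big\}.
$$

For $\zeta\in C_0^\infty(\Omega)$, let $\zeta_h\in V_h$ be defined by $\mathcal A_h(\zeta_h,v)=(\mathcal L\zeta,v)$ for all $v\in V_h$.

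**Assumption 2.2.** There are $C,\gamma>0$ and an integer $m$ with the following properties. The set $X_h$ has at most $Ch^{-n}$ points. Every $v\in V_h$ agrees on $X_h$ with a function $E_hv\in H^2(\Omega)$ such that

$$
\|E_hv\|_{H^2(\Omega)}+h^{-1}\|E_hv-v\|\le C\|v\|_h. \tag{2.2a}
$$

Finally,

$$
\|\zeta-\zeta_h\|+\max_{X_h}|\zeta-\zeta_h|\le Ch^{1+\gamma}\|\zeta\|_{C^m}\quad\forall\zeta\in C_0^\infty(\Omega). \tag{2.2b}
$$

Condition (2.2a) asks for an enriching operator of the kind used in [1, 3]. Condition (2.2b) says that the scheme has order above one when there are no constraints.

Problem $(\mathrm P_h)$ has a unique solution. Its finitely many constraints are affine, so there is a measure $\bar\mu_h$ on $X_h$ with

$$
\mathcal A_h(\bar y_h,v)+\langle\bar\mu_h,v\rangle=(y_d,v)\quad\forall v\in V_h, \tag{2.3}
$$

and with $\bar y_h=b$ on $\operatorname{supp}\bar\mu_h^+$ and $\bar y_h=a$ on $\operatorname{supp}\bar\mu_h^-$. We fix one such measure for each target. For two targets, the sign conditions give

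$$
\langle\bar\mu_h'-\bar\mu_h,\ \bar y_h'-\bar y_h\rangle\ge0. \tag{2.4}
$$

**Proposition 2.3.** *Let Assumption 2.1 hold, and let $X_h$ be the interior vertices of a quasi-uniform sequence of simplicial meshes. Assumption 2.2 holds in each of the following cases.*

*(i) $V_h\subset H^1_0(\Omega)$ is the Lagrange space of a fixed degree, and $\mathcal A_h(y,v)=\nu(\Delta_hy,\Delta_hv)+(y,v)$. Here $\Delta_hy\in V_h$ is defined by $(\Delta_hy,v)=-(\nabla y,\nabla v)$ for all $v\in V_h$.*

*(ii) $\mathcal A_h=\mathcal A$, and either $V_h=V$, or $n=2$ and $V_h\subset V$ is the Argyris or the Hsieh–Clough–Tocher space.*

Case (i) with degree one and $\bar u_h=-\Delta_h\bar y_h$ is the method of [6]. In that case $\bar y_h$ satisfies the constant bounds at every point of $\Omega$.

*Proof.* In case (ii) take $E_hv=v$. Céa's lemma gives $\|\zeta-\zeta_h\|_{H^2(\Omega)}\le Ch^2\|\zeta\|_{C^4}$, which implies (2.2b).

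In case (i), let $R_h$ be the Ritz projection, $I_h$ the piecewise linear interpolant, and $S_hf=R_hy_f$. Given $v\in V_h$, let $z\in V$ solve $\Delta z=\Delta_hv$. Then $v=R_hz$ and $\|z\|_{H^2(\Omega)}\le C\|v\|_h$. Hence $\|v-z\|\le Ch^2\|v\|_h$ and

$$
\sum_{p\in X_h}|(v-z)(p)|^2\le Ch^{-n}\|v-I_hz\|^2\le Ch^{4-n}\|v\|_h^2 .
$$

Choose smooth bumps $\phi_p$ with disjoint supports, $\phi_p(p)=1$, and $\|\phi_p\|+h^2\|\phi_p\|_{H^2}\le Ch^{n/2}$. Then $E_hv=z+\sum_p(v-z)(p)\phi_p$ satisfies (2.2a).

Next put $\eta=-\Delta\zeta$ and $\eta_h=-\Delta_h\zeta_h$. The definitions give

$$
\zeta-\zeta_h=\zeta-R_h\zeta+S_h(\eta-\eta_h),\qquad \nu(\eta_h-R_h\eta)=S_h(\zeta-\zeta_h).
$$

Therefore $(\nu+S_h^2)(\eta-\eta_h)=\nu(\eta-R_h\eta)-S_h(\zeta-R_h\zeta)$. Since $S_h$ is self-adjoint, $\|\eta-\eta_h\|\le Ch^2\|\zeta\|_{C^4}$. The operators $S_h$ are uniformly bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$. Also $\|\zeta-R_h\zeta\|_{L^\infty}\le Ch^2|\log h|\,\|\zeta\|_{C^2}$, see [15] for $n=2$ and [11] for $n=3$. This proves (2.2b) for any $\gamma<1$. □

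The next lemma converts a displacement of the multiplier into an error in the state.

**Lemma 2.4.** *Under Assumptions 2.1 and 2.2, the states $\bar y$ and $\bar y_h$ depend continuously on $y_d$ in $L^2(\Omega)$. If $y_d$ stays in a bounded subset of $L^2(\Omega)$, then*

$$
\|\bar y\|_{H^2(\Omega)}+\|\bar y_h\|_h+|\bar\mu_h|(\Omega)\le C, \tag{2.5}
$$
$$
\big|\langle\bar\mu_h-\bar\mu,\zeta\rangle-(\bar y-\bar y_h,\mathcal L\zeta)\big|\le Ch^{1+\gamma}\|\zeta\|_{C^m}\quad\forall\zeta\in C_0^\infty(\Omega). \tag{2.6}
$$

*Proof.* By (2.2a), $\|v\|\le C\|v\|_h$. Continuity follows from (2.3), (2.4) and their continuous analogues. Testing (2.3) with $\bar y_h$ gives

$$
\|\bar y_h\|_h^2+\min\{|a|,b\}\,|\bar\mu_h|(\Omega)\le C\|y_d\|\,\|\bar y_h\|_h .
$$

The same argument applies to $\bar y$, so (2.5) holds. Finally,

$$
\langle\bar\mu,\zeta\rangle=(y_d,\zeta)-(\bar y,\mathcal L\zeta),\qquad \langle\bar\mu_h,\zeta_h\rangle=(y_d,\zeta_h)-(\bar y_h,\mathcal L\zeta).
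$$

Subtracting and using (2.2b) and (2.5) gives (2.6). □

We denote by $G$ the fundamental solution of $\mathcal L$ in $\mathbb R^n$ with Fourier transform $(1+\nu|k|^4)^{-1}$. It is radial, and smooth away from the origin. For a cutoff function $\chi$ we write $[\mathcal L,\chi]F=\mathcal L(\chi F)-\chi\mathcal LF$. This is a differential operator with coefficients supported in $\operatorname{supp}\nabla\chi$.

## 3. A lower bound for arbitrary meshes in the plane

This section contains the main result.

**Theorem 3.1.** *Let $n=2$, let Assumptions 2.1 and 2.2 hold, and let $\omega(h)>0$ tend to zero as $h\to0$. There are a target $y_d\in C^\infty(\bar\Omega)$ and a subsequence $h_k\to0$ such that*

$$
\|\bar y-\bar y_{h_k}\|_{-k}\ \ge\ \omega(h_k)\,\frac{h_k}{|\log h_k|}\qquad\forall k\ge1. \tag{3.1}
$$

*Moreover, let $y_d^*\in C^\infty(\bar\Omega)$ be any target whose optimal state equals $b$ on a disc $B$. Then $y_d$ can be chosen equal to $y_d^*$ outside $B$ and arbitrarily close to $y_d^*$ in $L^2(\Omega)$.*

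Two lemmas are needed. The first provides solutions with a very small contact disc.

Write $r=|x|$. A smooth radial solution of $\mathcal LF=0$ in a disc about the origin is determined by $F(0)$ and $\Delta F(0)$. It is thus a combination of two entire power series in $r^2$,

$$
\Phi_0=1+O(r^4),\qquad \Phi=r^2+O(r^6).
$$

Fix $r_0\in(0,1/4)$ such that $|D^2\Phi-2I|\le1/10$ in $B_{r_0}$, in the operator norm. Then $\Phi\ge\frac{9}{10}r^2$ there. For $n=2$, $G$ is a rescaled Kelvin function $\operatorname{kei}$, and

$$
G(r)=G(0)+\frac{r^2\log r}{8\pi\nu}+O(r^2),\qquad \Delta G(r)=\frac{\log r}{2\pi\nu}+O(1)\qquad(r\to0). \tag{3.2}
$$

Let $\sigma_\varepsilon$ be the uniform probability measure on $\partial B_\varepsilon$.

**Lemma 3.2.** *For every sufficiently small $M>0$ there are $\varepsilon\in(0,M)$ and $W_M\in C^2(\mathbb R^2)$ with*

$$
\mathcal LW_M=M\sigma_\varepsilon,\qquad W_M=0\ \text{ in }\bar B_\varepsilon,\qquad W_M\ge0\ \text{ in }B_{r_0}.
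$$

*As $M\to0$, the functions $(W_M-\Phi)/M$ stay bounded in $C(\bar B_{r_0})$, and in $C^k(K)$ for every $k$ and every compact $K\subset\mathbb R^2\setminus\{0\}$.*

*Proof.* By (3.2) we can choose $\varepsilon\le Ce^{-8\pi\nu/M}$ with $\Delta G(\varepsilon)=-4/M$. The radial function $G_\varepsilon=G*\sigma_\varepsilon$ is of class $C^2$, since $D^2G$ has only a logarithmic singularity. In $B_\varepsilon$ it solves $\mathcal LG_\varepsilon=0$, with $G_\varepsilon(0)=G(\varepsilon)$ and $\Delta G_\varepsilon(0)=-4/M$. Hence $G_\varepsilon=G(\varepsilon)\Phi_0-\Phi/M$ there. Define

$$
W_M=\Phi+M\big(G_\varepsilon-G(\varepsilon)\Phi_0\big).
$$

Only the sign remains to be checked.

For $M\le r\le r_0$, (3.2) gives $|G_\varepsilon-G(\varepsilon)\Phi_0|\le Cr^2|\log r|$. So $W_M\ge r^2(\frac9{10}-CM|\log M|)>0$.

For $\varepsilon<r\le M$, integration of the equation over $B_r$ gives

$$
2\pi\nu r\,(\Delta W_M)'(r)=M-\int_{B_r}W_M\,\mathrm dx\ge M-CM^2>0 .
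$$

The functions $\Delta W_M$, $W_M'$ and $W_M$ vanish at $r=\varepsilon$. Therefore they are nonnegative on $[\varepsilon,M]$. □

The second lemma shows that no nodal scheme can follow this disc as its centre moves.

**Lemma 3.3.** *Under the assumptions of Theorem 3.1, let $(y_d^0,y^0,\mu^0)$ be an optimal triple with $y_d^0\in C^\infty(\bar\Omega)$. Suppose that, for some $\kappa>0$ and $0<\rho\le r_0/4$,*

$$
\mu^0=0\quad\text{and}\quad y^0=b-\kappa\Phi(\cdot-x_0)>0\qquad\text{on }\bar B_{3\rho}(x_0)\subset\Omega. \tag{3.3}
$$

*Given $k\ge1$ and $\delta>0$, there is $c>0$ with the following property. For every sufficiently small $h$, there is an optimal triple with a smooth target that agrees with the given one outside $B_{3\rho}(x_0)$ and satisfies*

$$
\|y_d-y_d^0\|_{C^k}\le\delta,\qquad \|\bar y-\bar y_h\|_{-k}\ge c\,\frac h{|\log h|}.
$$

*Proof.* We take $x_0=0$.

**Step 1: a family of problems.** Let $\chi\in C_0^\infty(B_{3\rho})$ with $0\le\chi\le1$ and $\chi=1$ in $B_{2\rho}$. For $|\xi|\le\rho/2$ and small $M$, put

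$$
F^\xi=W_M(\cdot-\xi)-\Phi,\qquad y^\xi=y^0-\kappa\chi F^\xi,
$$
$$
\mu^\xi=\mu^0+\kappa M\sigma_\varepsilon(\cdot-\xi),\qquad y_d^\xi=y_d^0-\kappa[\mathcal L,\chi]F^\xi .
$$

The superscript $0$ always refers to the given triple. The new triples satisfy (2.1a), their targets are smooth, and

$$
\|y_d^\xi-y_d^0\|_{C^k}+\|y^\xi-y^0\|_{L^\infty}\le C(|\xi|+M).
$$

Fix $\rho_1\in(0,\rho/2)$ such that the right side is at most $\min\{\delta,\kappa\rho^2/2,|a|/2\}$ for $|\xi|\le\rho_1$ and small $M$. In $B_{3\rho}$ we have

$$
b-y^\xi=\kappa\big(\chi W_M(\cdot-\xi)+(1-\chi)\Phi\big)\ge0,
$$

with equality on $\partial B_\varepsilon(\xi)$. Hence the triples with $|\xi|\le\rho_1$ are optimal. Let $y_h^\xi$ and $\mu_h^\xi$ be the corresponding discrete states and multipliers.

Since $X_h$ has at most $Ch^{-2}$ points, we can fix $c_1>0$ such that, with $t=c_1h$, the discs of radius $4t$ about the nodes do not cover $B_{\rho_1/2}$. We take

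$$
M=\theta/|\log h|,
$$

where $\theta\in(0,1)$ will be chosen small. Below, the constants $C$ do not depend on $h$, $\xi$ or $\theta$, and $h$ is small depending on $\theta$. It suffices to derive a contradiction from

$$
\|y^\xi-y_h^\xi\|_{-k}\le\theta Mt\qquad\text{for all }|\xi|\le\rho_1. \tag{3.4}
$$

Let $l=\max\{m,k+4\}$. As $h^{1+\gamma}\le\theta Mt$ for small $h$, (3.4) and (2.6) imply

$$
|\langle\mu_h^\xi-\mu^\xi,\psi\rangle|\le C\theta Mt\,\|\psi\|_{C^l}\qquad\forall\psi\in C_0^\infty(\Omega). \tag{3.5}
$$

**Step 2: the active nodes.** By (2.2a), (2.5) and (3.4), the functions $E_hy_h^\xi-y^\xi$ are bounded in $H^2(\Omega)$ and are $O(h)$ in $\|\cdot\|_{-k}$. The embedding of $H^2(\Omega)$ in $C(\bar\Omega)$ is compact, so their maximum norms tend to zero, uniformly in $\xi$.

Now $y^\xi\ge a/2$ in $B_{3\rho}$, and $y^\xi\le b-\frac25\kappa\rho^2$ in $B_{3\rho}\setminus B_\rho$. For small $h$ it follows that $\mu_h^\xi\ge0$ in $B_{3\rho}$ and that

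$$
K(\xi):=\operatorname{supp}\mu_h^\xi\cap B_{3\rho}\subset B_\rho,\qquad y_h^\xi=b\ \text{ on }K(\xi).
$$

For a unit vector $e$, take $\psi=\chi\,(t-e\cdot(x-\xi))$ in (3.5). Since $\langle\mu^\xi,\psi\rangle=\kappa Mt$, we get $\langle\mu_h^\xi,\psi\rangle>0$ if $\theta$ is small. Thus

$$
\text{for every unit vector }e\text{ there is }p\in K(\xi)\text{ with }e\cdot(p-\xi)<t. \tag{3.6}
$$

**Step 3: comparison of neighbouring problems.** Let $|e|=1$, and let $\xi$ and $\xi'=\xi+te$ lie in $\bar B_{\rho_1}$. We claim that

$$
e\cdot(p-p')\le\tfrac1{10}\big(|p-p'|+t\big)\qquad\forall p\in K(\xi),\ p'\in K(\xi'). \tag{3.7}
$$

Put $\zeta=\kappa\chi\,\big(\Phi(\cdot-\xi)-\Phi(\cdot-\xi')\big)$. Then

$$
\|\zeta\|_{C^l}\le Ct,\qquad |\nabla\zeta-2\kappa te|\le\tfrac1{10}\kappa t\ \text{ in }B_\rho. \tag{3.8}
$$

Because $\mathcal L\Phi=0$, we have $y_d^{\xi'}-y_d^\xi=\mathcal L\zeta+f$, where

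$$
f=\kappa[\mathcal L,\chi]\big((W_M-\Phi)(\cdot-\xi)-(W_M-\Phi)(\cdot-\xi')\big).
$$

Lemma 3.2 gives $\|f\|\le CMt$. By (2.3), the function $z=y_h^{\xi'}-y_h^\xi-\zeta_h$ satisfies

$$
\mathcal A_h(z,v)+\langle\mu_h^{\xi'}-\mu_h^\xi,v\rangle=(f,v)\qquad\forall v\in V_h.
$$

We take $v=z$, and use (2.4) and then (2.2b), (2.5) and (3.5):

$$
\|z\|_h^2\le(f,z)+\langle\mu_h^{\xi'}-\mu_h^\xi,\zeta_h\rangle\le CMt\|z\|_h+\langle\mu^{\xi'}-\mu^\xi,\zeta\rangle+CMt^2 .
$$

The measures $\mu^{\xi'}$ and $\mu^\xi$ differ by a translation of the mass $\kappa M$ over the distance $t$. So the middle term is at most $\kappa Mt\|\nabla\zeta\|_{L^\infty}\le CMt^2$. Consequently,

$$
\|z\|_h\le C\sqrt M\,t. \tag{3.9}
$$

In the plane, every $v\in H^2(\Omega)$ satisfies

$$
|v(p)-v(p')|\le Cs\,(1+|\log s|)^{1/2}\|v\|_{H^2(\Omega)}\qquad\text{if }|p-p'|\le s\le1,
$$

see [4]. We apply this to $E_hz$ with $s=|p-p'|+t$. By (3.9) and the choice of $M$,

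$$
|z(p)-z(p')|\le C\sqrt\theta\,t\,(|p-p'|+t).
$$

The function $\zeta_h+z=y_h^{\xi'}-y_h^\xi$ is nonpositive at $p\in K(\xi)$ and nonnegative at $p'\in K(\xi')$. Using (2.2b), we obtain

$$
\zeta(p)-\zeta(p')\le C\sqrt\theta\,t\,(|p-p'|+t)+Cth^{1+\gamma}\le\tfrac1{10}\kappa t\,(|p-p'|+t),
$$

provided that first $\theta$ and then $h$ are small. We now fix $\theta$. On the other hand, (3.8) gives

$$
\zeta(p)-\zeta(p')\ge2\kappa t\,e\cdot(p-p')-\tfrac1{10}\kappa t\,|p-p'|.
$$

The two inequalities prove (3.7).

**Step 4: growth of the active set.** By (3.6), $K(\xi)$ is not empty. Define

$$
D(\xi)=\max_{p\in K(\xi)}|p-\xi|\le2\rho .
$$

Suppose that $D(\xi)\ge4t$ and $|\xi|\le\rho_1-t$. Let $p$ attain the maximum, and put $e=(p-\xi)/D(\xi)$ and $\xi'=\xi+te$. By (3.6) there is $p'\in K(\xi')$ with $e\cdot(p'-\xi')<t$. Then (3.7) yields

$$
D(\xi)-2t\le e\cdot(p-p')\le\tfrac1{10}\big(D(\xi)+D(\xi')+2t\big).
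$$

Hence $D(\xi')\ge9D(\xi)-22t\ge3D(\xi)$.

By the choice of $t$, some $\xi_0\in B_{\rho_1/2}$ has distance at least $4t$ from $X_h$, so that $D(\xi_0)\ge4t$. We repeat the preceding step $j=\lceil|\log h|\rceil$ times. This is possible because $jt\to0$. We reach a point $\xi_j$ with

$$
D(\xi_j)\ge3^j\cdot4t\ge4c_1h^{1-\log3}.
$$

Since $\log3>1$, this exceeds $2\rho$ for small $h$. Thus (3.4) is false, and the lemma holds with $c=\theta^2c_1$. □

*Proof of Theorem 3.1.* Targets $y_d^*$ as in the statement exist. For instance, take $y_d^*=\mathcal Ly^*$ with $y^*\in C_0^\infty(\Omega)$, $0\le y^*\le b$ and $y^*=b$ on a disc. So let $(y_d^*,y^*,\mu^*)$ be an optimal triple with a smooth target and $y^*=b$ on $B$. By (2.1a), $\mu^*=(y_d^*-b)\,\mathrm dx$ in $B$.

Choose $\phi\in C_0^\infty(B)$ with $0\le\phi\le1$ and $\phi=1$ on a smaller disc. In that disc, choose pairwise disjoint discs $B_{4\rho_k}(x_k)$, $k\ge1$, with $4\rho_k\le r_0$. Take nonnegative $\chi_k\in C_0^\infty(B_{4\rho_k}(x_k))$ equal to one on $\bar B_{3\rho_k}(x_k)$. For sufficiently small $\kappa_k>0$, the function

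$$
w=\sum_k\kappa_k\chi_k\Phi(\cdot-x_k)
$$

is smooth and satisfies $0\le w<b$. The triple

$$
\big(y_d^*-\phi\,(y_d^*-b)-\mathcal Lw,\ \ y^*-w,\ \ (1-\phi)\mu^*\big)
$$

is optimal and satisfies (3.3) on every $\bar B_{3\rho_k}(x_k)$. Its target $f_0$ equals $y_d^*$ outside $B$. It is as close to $y_d^*$ in $L^2(\Omega)$ as we wish, if $\operatorname{supp}\phi$ and the $\kappa_k$ are small.

Fix $\delta_0>0$. At stage $k$, apply Lemma 3.3 in the $k$-th disc, which the earlier stages have not affected. Since $\omega(h)\to0$, we obtain $h_k\le1/k$, smaller than its predecessors, and a smooth target $f_k$ with

$$
\|f_k-f_{k-1}\|_{C^k}\le\delta_{k-1}/2,
$$

for which the $k$-th inequality in (3.1) is strict. By Lemma 2.4 there is $\delta_k\in(0,\delta_{k-1}/2]$ such that this inequality holds for all targets within $\delta_k$ of $f_k$ in $C(\bar\Omega)$.

The $f_k$ converge in $C^\infty(\bar\Omega)$ to some $y_d$, and $\|y_d-f_k\|_{C^0}\le\frac12\sum_{j\ge k}\delta_j\le\delta_k$ for all $k\ge0$. As $\delta_0$ is arbitrary, the theorem follows. □

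**Remark 3.4.** The logarithm in (3.1) reflects the regularity theorem of [6]. A mass $M$ inside a disc of radius $h$ has a potential of size at least $cM|\log h|$ there. A bounded adjoint state therefore limits the mass that can be concentrated below the mesh scale to $O(1/|\log h|)$. Lemma 3.3 shows that a mass of this order can always be displaced by a fixed fraction of $h$.

## 4. The exact order on uniform meshes

On the standard meshes we can remove the logarithm and include $n=3$. Let $\Omega=(0,1)^n$ and $h=1/N$. We divide $\Omega$ into cubes of side $h$, and each cube into the $n!$ Kuhn simplices that share its diagonal in the direction $(1,\dots,1)$. The scheme is that of [6], that is, Proposition 2.3(i) with degree one.

**Theorem 4.1.** *Let $n\in\{2,3\}$, $\nu>0$ and $a<0<b$. There are $y_d,\psi\in C_0^\infty(\Omega)$ and $c,C>0$ such that, on the meshes above and for all sufficiently large $N$ not divisible by $3$,*

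$$
|(\bar y-\bar y_h,\psi)|\ge ch,\qquad \|\bar y-\bar y_h\|+\|\bar u-\bar u_h\|\le Ch.
$$

*The optimal state belongs to $C^2(\bar\Omega)\cap H^3(\Omega)$. The active set equals $\operatorname{supp}\bar\mu$, and it is a segment if $n=2$ and a flat disc if $n=3$.*

We construct the data for any domain as in Assumption 2.1, since they are needed again in Section 5. Choose coordinates $x=(x',x_n)$ and $\rho>0$ with $\bar B_{3\rho}\subset\Omega$. Let $\chi\in C_0^\infty(B_{3\rho})$ satisfy $0\le\chi\le1$ and $\chi=1$ in $B_{2\rho}$, and put

$$
\Sigma=\{(x',0):|x'|\le\rho\}.
$$

Let $\sigma$ be a probability measure on $\{x_n=0\}$ with a $C^\infty$ density and support $\Sigma$. Let $q(x')\ge0$ be smooth and vanish exactly for $|x'|\le\rho$.

The Fourier transform of $G*\sigma$ is $\hat\sigma(k')/(1+\nu|k|^4)$, with $\hat\sigma$ rapidly decreasing in $k'$. Thus $G*\sigma$ belongs to $H^3(\mathbb R^n)$, has bounded continuous second derivatives, and has a smooth trace on $\{x_n=0\}$. It is also even in $x_n$. Therefore

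$$
U(x)=(G*\sigma)(x)-(G*\sigma)(x',0)
$$

satisfies $|U|\le Cx_n^2$. It is smooth off $\Sigma$, and $\mathcal LU-\sigma$ is a smooth function of $x'$ alone.

Fix $\theta_0\in(0,1]$ with $\theta_0|U|\le x_n^2/12$. For $0<\theta\le\theta_0$, $|t|\le\rho/2$ and $|\tau|\le1$, define

$$
w_{t,\tau}=x_n^2+\tau+q(x')+\theta U(x-te_n),\qquad y_{t,\tau}=\chi\,(b-\kappa w_{t,\tau}),
$$
$$
\mu_t=\kappa\theta\,\sigma(\cdot-te_n),\qquad f_{t,\tau}=\mathcal Ly_{t,\tau}+\mu_t,\qquad \zeta^t=\chi\,(x_n-t).
$$

Here $\kappa>0$ is fixed so that $\kappa w_{t,\tau}\le b$ in $B_{3\rho}$ for all these parameters. In particular $y_{t,\tau}\ge0$. Until $\theta$ is fixed, the constants below do not depend on it.

**Lemma 4.2.** *We have $f_{t,\tau}\in C_0^\infty(\Omega)$. The triple $(y_d,\bar y,\bar\mu)=(f_{0,0},y_{0,0},\mu_0)$ is optimal, and its active set is $\Sigma$. Moreover,*

$$
\|f_{t,\tau}-y_d\|+\|y_{t,\tau}-\bar y\|_{H^2(\Omega)}\le C(\theta|t|+|\tau|),\qquad \langle\bar\mu,\zeta^t\rangle=-\kappa\theta t. \tag{4.1}
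$$

*Proof.* In $f_{t,\tau}$ the measure cancels, and the coefficients of $[\mathcal L,\chi]$ vanish near $\Sigma+te_n$. So $f_{t,\tau}$ is smooth, and

$$
f_{t,\tau}-f_{0,0}=-\kappa\tau\mathcal L\chi-\kappa\theta[\mathcal L,\chi]\big(U(\cdot-te_n)-U\big).
$$

This and $U\in H^3_{\rm loc}(\mathbb R^n)$ give the estimate in (4.1). The identity in (4.1) is immediate. Finally, $w_{0,0}\ge\frac{11}{12}x_n^2+q$ and $w_{0,0}=0$ on $\Sigma$. Hence $0\le y_{0,0}\le b$, with $y_{0,0}=b$ exactly on $\Sigma$. □

The following consistency estimate is a standard superconvergence property, of the kind used in [9].

**Lemma 4.3.** *On the meshes above, let $s\in\{3,4\}$ and let $y\in H^s(\Omega)$ have compact support. Then, for all $v\in V_h$,*

$$
\|\Delta_hI_hy-\Delta y\|\le Ch^{s-2}\|y\|_{H^s},\qquad |\mathcal A_h(I_hy,v)-\langle\mathcal Ly,v\rangle|\le Ch^{s-2}\|y\|_{H^s}\|v\|_h,
$$

*where the pairing is that of $H^{-1}(\Omega)$ and $H_0^1(\Omega)$.*

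*Proof.* The hat function $\phi_p$ of an interior node $p$ is even about $p$ and has integral $h^n$. The stiffness matrix is $h^n$ times the usual $(2n+1)$-point approximation of $-\Delta$, which is exact for cubics. Hence the functional $y\mapsto(\nabla(y-I_hy),\nabla\phi_p)$ vanishes on cubics. The Bramble–Hilbert lemma and summation over $p$ give

$$
|(\Delta_hI_hy-\Delta y,\phi)|=|(\nabla(y-I_hy),\nabla\phi)|\le Ch^{s-2}\|y\|_{H^s}\|\phi\|\qquad\forall\phi\in V_h .
$$

Also $\|\Delta y-R_h\Delta y\|\le Ch^{s-2}\|y\|_{H^s}$. The same bound follows for $\|\Delta_hI_hy-R_h\Delta y\|$, and this proves the first claim. The second follows from $\langle\mathcal Ly,v\rangle=\nu(R_h\Delta y,\Delta_hv)+(y,v)$. □

*Proof of Theorem 4.1.* Move the origin to $(\frac12,\dots,\frac12,\frac13)$ and take the data of Lemma 4.2. Let $h\le\theta$ be small. Since $3\nmid N$, the nodes lie on the hyperplanes $x_n=t+jh$, $j\in\mathbb Z$, where $|t|=h/3$. We compare $\bar y_h$ with

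$$
\tilde y=y_{t,-t^2},
$$

whose multiplier $\mu_t$ lies on the nearest of these hyperplanes. At a node,

$$
x_n^2-t^2=jh(jh+2t)\ge\tfrac13(x_n-t)^2,\qquad\text{so}\qquad w_{t,-t^2}\ge\tfrac14(x_n-t)^2\ge\tfrac h4|x_n-t|.
$$

Therefore

$$
b-\tilde y\ge\tfrac14\kappa h|\zeta^t|\quad\text{and}\quad\tilde y-a\ge|a|\qquad\text{on }X_h. \tag{4.2}
$$

Put $v=I_h\tilde y-\bar y_h$. The function $\tilde y$ is the sum of a function bounded in $H^4$ and $\theta$ times a function bounded in $H^3$, both with compact support. Lemma 4.3, (4.1) and (2.3) give

$$
\|v\|_h^2\le C\theta h\|v\|_h-\langle\mu_t,v\rangle+\langle\bar\mu_h,v\rangle .
$$

The hyperplane $x_n=t$ is made of mesh faces, and $\tilde y=b-\kappa q$ on it near $\Sigma+te_n$. Since $\bar y_h\le b$ in $\Omega$ and $q$ vanishes to infinite order for $|x'|\le\rho$,

$$
-\langle\mu_t,v\rangle\le\langle\mu_t,b-I_h\tilde y\rangle\le Ch^4.
$$

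By (4.2) and the sign conditions on $\bar\mu_h$, we also have $\langle\bar\mu_h,v\rangle\le-ch\langle|\bar\mu_h|,|\zeta^t|\rangle$. Young's inequality now yields

$$
\|v\|_h\le C\theta h,\qquad |\langle\bar\mu_h,\zeta^t\rangle|\le C\theta^2h. \tag{4.3}
$$

The first inequality, together with Lemma 4.3 and (4.1), proves the upper bounds of the theorem.

The second inequality, together with (4.1) and (2.6), gives

$$
|(\bar y-\bar y_h,\mathcal L\zeta^t)|\ge\tfrac13\kappa\theta h-C\theta^2h-Ch^{1+\gamma}.
$$

Fix $\theta$ with $C\theta\le\kappa/6$. Since $\zeta^t-\zeta^0=-t\chi$ and $\|\bar y-\bar y_h\|\le Ch$, replacing $\zeta^t$ by $\zeta^0$ changes the left side by $O(h^2)$. The lower bound follows with $\psi=\mathcal L\zeta^0$. □

## 5. An extension to variable bounds

Estimate (1.1) is proved in [6] for bounds of class $W^{2,\infty}$, which enter the discrete problem through their nodal values. In this class there is a worst-case lower bound without a logarithm, valid on all quasi-uniform meshes in both dimensions.

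**Theorem 5.1.** *Under Assumption 2.1, there are $y_d,\psi\in C_0^\infty(\Omega)$ and $c,C,r_1>0$ with the following property. Let $0<r\le r_1$, and let $X\subset\bar\Omega$ be a set whose points are at least $4r$ apart. Then there is $\beta\in C_0^\infty(\Omega)$ with*

$$
\beta=0\ \text{ on }X,\qquad \|\beta\|_{C^2}\le C,\qquad\|\beta\|_{L^\infty}\le Cr^2,
$$

*such that the optimal states $\bar y$ and $\bar y^\beta$ for the upper bounds $b$ and $b-\beta$ satisfy $(\bar y-\bar y^\beta,\psi)\ge cr$.*

A method that uses the upper bound only through its values on $X$ returns the same state for both problems. Its error against $\psi$ is thus at least $cr/2$ for one of them. For the vertices of a quasi-uniform mesh, $r$ can be taken proportional to $h$.

*Proof.* Take the data of Lemma 4.2, and let $r\le\theta$ be small. Choose a maximal $2r$-separated family $\{z_j\}$ in

$$
\Sigma'=\{z\in\Sigma:\operatorname{dist}(z,X)\ge r\}.
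$$

If $\Sigma$ meets $B_r(p)$ for some $p\in X$, then it also meets $\partial B_r(p)$, at a point of $\Sigma'$. Hence the balls $B_{4r}(z_j)$ cover $\Sigma$. They have bounded overlap, and there are at most $Cr^{1-n}$ of them.

Fix $\eta_0\in C_0^\infty(B_1)$ with $0\le\eta_0\le1$ and $\eta_0(e_n/2)=1$. Put

$$
\eta=\sum_j\eta_0\Big(\frac{\cdot-z_j}r\Big),\qquad \beta=\kappa\eta\,\big(rx_n+\tfrac34r^2\big),\qquad t=\frac r2,\qquad \tilde y=y_{t,r^2}.
$$

The function $\beta$ has the stated properties. Moreover,

$$
x_n^2+r^2-\beta/\kappa=(1-\eta)(x_n^2+r^2)+\eta\,(x_n-t)^2\ge\tfrac12(x_n-t)^2 .
$$

It follows that

$$
b-\beta-\tilde y\ge\tfrac14\kappa\chi\,(x_n-t)^2\ \text{ in }\Omega,\qquad \tilde y=b-\beta\ \text{ at the points }z_j+te_n. \tag{5.1}
$$

By [6], system (2.1) also holds for the bound $b-\beta$, with a multiplier $\mu^\beta$. For $v=\tilde y-\bar y^\beta$ we obtain

$$
\mathcal A(v,\phi)=(f_{t,r^2}-y_d,\phi)+\langle\mu^\beta-\mu_t,\phi\rangle\qquad\forall\phi\in V. \tag{5.2}
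$$

Let $Q_j=B_{4r}(z_j+te_n)$ and $H=\{x_n=t\}$. The Sobolev and Poincaré inequalities give, after scaling,

$$
\operatorname{osc}_{Q_j}v\le Cr^{(3-n)/2}\|\nabla v\|_{L^2(Q_j\cap H)}+Cr^{(4-n)/2}\|D^2v\|_{L^2(Q_j)}.
$$

By (5.1), $v\ge0$ at the centre of each $Q_j$. The Cauchy–Schwarz inequality and the trace theorem therefore yield

$$
-\langle\mu_t,v\rangle\le C\theta r^{n-1}\sum_j\operatorname{osc}_{Q_j}v\le C\theta r\|v\|_{H^2(\Omega)}.
$$

We take $\phi=v$ in (5.2), and use (4.1), (5.1) and $\tilde y-a\ge|a|$. This gives

$$
\|v\|_{H^2(\Omega)}^2+\big\langle(\mu^\beta)^+,\chi\,(x_n-t)^2\big\rangle+(\mu^\beta)^-(\Omega)\le C\theta^2r^2. \tag{5.3}
$$

Taking $\phi=\chi$ in (5.2) now shows that $\langle|\mu^\beta|,\chi\rangle\le C\theta$. With (5.3) and the Cauchy–Schwarz inequality, we get $|\langle\mu^\beta,\zeta^t\rangle|\le C\theta^{3/2}r$. Both problems have the same target, so

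$$
(\bar y-\bar y^\beta,\mathcal L\zeta^t)=\langle\mu^\beta-\bar\mu,\zeta^t\rangle\ge\tfrac12\kappa\theta r-C\theta^{3/2}r .
$$

Fix $\theta$ with $C\theta^{1/2}\le\kappa/4$. By (4.1) and (5.3), $\|\bar y-\bar y^\beta\|\le Cr$. We may therefore replace $\zeta^t$ by $\zeta^0$ at the cost of $O(r^2)$, and take $\psi=\mathcal L\zeta^0$. □

**Remark 5.2.** The three theorems have different scopes. In Theorem 3.1 the data do not depend on $h$, but the target depends on the sequence of schemes, and the bound holds along a subsequence. Theorem 4.1 has fixed data and particular meshes. In Theorem 5.1 the upper bound changes with the mesh. We do not determine the optimal logarithmic factor for general meshes, nor whether Theorem 3.1 has an analogue for $n=3$ with constant bounds.
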